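# Horizon-Free Controller Refinement for Stochastic Games via Mixture Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study abstraction-based controller synthesis for discrete-time zero-sum stochastic games, with finite-horizon properties given by a deterministic finite automaton (DFA) with state set $Q$. We introduce *mixture relations*. Each of the $N$ abstract states stands for a family of distributions, and the transition kernel must agree with a mixture of these distributions up to a factor $e^{\pm\theta}$. Under such a relation, guarantees transfer from the abstraction to the game up to a factor $e^{4\theta N|Q|}$, whatever the horizon. The $(\epsilon,\delta)$-relations in the refinement theorems of Zhong, Lavaei, Zamani and Caccamo are a special case. For them we obtain at least the same guarantees with a deterministic controller that does not observe the adversary.

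We then consider games on a bounded region of $\mathbb R^s$ with an absorbing exterior, whose transition densities satisfy analytic derivative bounds relative to their own values. For a fixed such game, $O(\log^s(|Q|/\zeta))$ abstract states give satisfaction and violation guarantees within a factor $e^{\zeta}$ of the optimal ones, for all horizons at once. This covers nondegenerate Gaussian noise. In contrast, the $(\epsilon,\delta)$-operator needs $\Omega(1/\zeta)$ states for a scalar linear Gaussian game with horizon two.

## 1. Introduction

**Motivation.** A controller designed on a finite abstraction comes with a guarantee that is weakened by the abstraction error. In the usual analysis, this error is additive, is paid at every time step, and decays polynomially in the number of abstract states. Safety-critical applications tend to combine long horizons with very small violation probabilities, so all three features are costly. One would like an error that is relative, does not accumulate over time, and decays quickly as the abstraction grows.

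**Related Works.** Our starting point is the work of Zhong, Lavaei, Zamani and Caccamo [1], which extends the $(\epsilon,\delta)$-approximate probabilistic relations of [2, 3] to games. Their main results [1, Theorems 5.4 and 5.10] refine an abstract policy into a controller with a certified probability of satisfying or violating a DFA property. The controller observes the adversary's input and runs a coupled copy of the abstraction. Every step costs an output margin $\epsilon$ and a probability mass $\delta$. No bound on the distance to the optimal guarantee is given.

Grid-based results [4, 5] do bound this distance, using on the order of $(H/\zeta)^s$ cells for additive accuracy $\zeta$ over horizon $H$ in dimension $s$. More recent methods put the discretization error into interval or set-valued transitions [6]. Set-valued abstractions are asymptotically optimal for a fixed horizon, under much weaker smoothness assumptions than those of our Section 4 [7]. Probabilistic alternating simulations [8] handle adversaries with Markov controllers when the relation is single-valued. In all these methods an abstract state is a *set* of concrete states. For uncontrolled processes, higher-order density approximations appear in [9], and analytic noise is used in [10] to compute invariant measures in time polynomial in the number of digits.

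Several of our ingredients have precedents.

- Relations between states and distributions go back to Segala [11].
- Factorizations of transition kernels are used for planning in [12] and, for Gaussian noise, in [13].
- Selecting the related abstract state with the best value is due to Girard [14] for non-stochastic systems.
- Solan [15] and Chatterjee [16] proved that values of finite games are stable under multiplicative perturbations, with constants governed by the number of states. Their results concern infinite-horizon objectives and rest on stationary strategies, whereas our policies vary with time and our state sets are continuous.
- The bounded variation of optimal values in the horizon has been exploited in reinforcement learning [17].

**Contributions.** We let abstract states stand for distributions and measure the mismatch of kernels multiplicatively. This gives the following results.

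1. For any game with a $\theta$-mixture relation, we prove refinement theorems with loss factor $\exp(\theta\min\{H,4N|Q|\})$ (Theorems 5.2 and 5.4). The order $N|Q|$ cannot be improved. For *exact* relations, the theorems also bound the optimal guarantees.
2. Under the hypotheses of [1, Theorems 5.4 and 5.10], we obtain guarantees at least as good as theirs. Our controller is deterministic, does not observe the adversary, and stores only the time and the DFA state (Corollaries 5.3 and 5.5). In this special case the loss due to $\delta$ remains inside the abstract value.
3. For analytic densities on a bounded region (Assumption 4.1), we construct exact relations with $\theta$ exponentially small in $N^{1/s}$. This gives relative accuracy $\zeta$ at every horizon with polylogarithmically many states (Corollary 5.7). For Gaussian noise, the dependence on $\zeta$ is optimal among exact abstractions that serve all properties (Proposition 5.8). The operator of [1] can need $\Omega(1/\zeta)$ states (Proposition 6.1).
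4. Our Bellman operators involve integrals, but the saving survives their evaluation. For semialgebraic games of fixed dimension with constant nondegenerate Gaussian noise, additive accuracy $\zeta$ is reached in time polynomial in $H$ and $\log(1/\zeta)$ (Proposition 5.9).

**Organization.** Section 2 states the problems, and Section 3 defines mixture relations. Section 4 constructs them for analytic densities. Section 5 contains the synthesis results, Section 6 two case studies, and Section 7 the conclusions. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notations

For finite measures, or nonnegative vectors, we write $\mu'\approx_\theta\mu$ if $e^{-\theta}\mu\le\mu'\le e^{\theta}\mu$. We put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and $\mathbf 1_F$ is the indicator of $F$. For a multi-index $\alpha\in\mathbb N^s$, the symbols $|\alpha|$, $\alpha!$, $y^\alpha$ and $\partial^\alpha$ have their usual meaning.

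### 2.2. General Discrete-Time Stochastic Games

As in [1], a general discrete-time stochastic game (gDTSG) is a tuple $\mathfrak D=(X,U,W,X_0,T,Y,h)$. It has a Borel state set $X$, compact input sets $U$ and $W$, initial states $X_0\subseteq X$, a Borel stochastic kernel $T$, and a Borel output map $h:X\to Y$.

At time $k$, Player I chooses $u(k)\in U$. Player II sees this choice and chooses $w(k)\in W$. The next state then has law $T(\cdot\mid x(k),u(k),w(k))$. Strategies may be randomized and may depend on the whole past.

**Running example.** Let $x(k+1)=x(k)+u(k)+w(k)+\varsigma(k)$ and $y(k)=x(k)$, with $x(0)=0$, $U=W=[-\frac14,\frac14]$ and i.i.d. standard Gaussian noise $\varsigma$. Player I wants the state to leave $[-1,1]$.

### 2.3. Deterministic Finite Automata

A property consists of a DFA $\mathcal A=(Q,q_0,\Pi,\tau,F)$, a Borel labelling $L:Y\to\Pi$, and a horizon $H$. With $\ell=L\circ h$, the run of the DFA is
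$$q(0)=\bar q_0:=\tau(q_0,\ell(x_0)),\qquad q(k+1)=\tau\big(q(k),\ell(x(k+1))\big).$$
Without loss of generality, $F$ is nonempty and its states are absorbing. Acceptance of some output prefix by time $H$ is then the event $\{q(H)\in F\}$. For a function $g$ on $X\times Q$, we abbreviate
$$g^q(x):=g\big(x,\tau(q,\ell(x))\big).$$

**Problem 2.1 (Robust Satisfaction).** Find a strategy of Player I and a number $\mathbf s$ such that $\mathbb P\{q(H)\in F\}\ge\mathbf s$ against every strategy of Player II.

**Problem 2.2 (Worst-case Violation).** Find a strategy of Player I and a number $\mathbf v$ such that $\mathbb P\{q(H)\in F\}\le\mathbf v$ against every strategy of Player II.

For a given $x_0$, we denote the supremum of the achievable $\mathbf s$ by $\mathbf s^*$, and the infimum of the achievable $\mathbf v$ by $\mathbf v^*$.

## 3. Mixture Relations between gDTSGs and Their Abstractions

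We first record what we need from the hypotheses of the main results of [1], which are Definition 3.2 and Assumption 5.2 there.

**Definition 3.1 ($(\epsilon,\delta)$-Relation [1]).** Let $\widehat{\mathfrak D}$ be a gDTSG with finite sets $\hat X,\hat U,\hat W$, kernel $\hat T$ and output map $\hat h$, and let $0\le\delta<1$. Consider a Borel relation $\mathscr R\subseteq X\times\hat X$ with sections $\mathscr R_{\hat x}=\{x:(x,\hat x)\in\mathscr R\}$, and a Borel interface $\nu:X\times\hat X\times\hat U\to U$. They form an *$(\epsilon,\delta)$-relation* if, for all $(x,\hat x)\in\mathscr R$:

- $\|h(x)-\hat h(\hat x)\|\le\epsilon$;
- for all $\hat u$ and $w$, there are $\hat w$ and probability measures $\mathscr L_{\hat x'}$ on $X$ with
$$T(\cdot\mid x,\nu(x,\hat x,\hat u),w)=\sum_{\hat x'}\hat T(\hat x'\mid\hat x,\hat u,\hat w)\,\mathscr L_{\hat x'},$$
where $\mathscr L_{\hat x'}(\mathscr R_{\hat x'})\ge1-\delta$ for each term of positive weight.

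The $\mathscr L_{\hat x'}$ are the conditional laws of the lifting in [1]. Abstract states with an empty section are never entered from a related pair, so we discard them.

Definition 3.1 writes the kernel as a mixture, but only records where the components are concentrated. The next definition can also record their shape.

**Definition 3.2 (Mixture Relation).** A *mixture abstraction* consists of:

- a set $Z$ of $N$ abstract states, each with a nonempty family $\mathcal M_z$ of probability measures on $X$;
- compact metric spaces $\mathsf A$ and $\mathsf B$ of abstract inputs, and a Borel interface $\nu:X\times\mathsf A\to U$;
- probability vectors $(p_z(x,a,b))_{z\in Z}$ that are Borel in $x$ and continuous in $(a,b)\in\mathsf A\times\mathsf B$.

It is in a *$\theta$-mixture relation* with $\mathfrak D$ if, for all $x\in X$, $a\in\mathsf A$ and $w\in W$, there are $b\in\mathsf B$ and $\mu_z\in\mathcal M_z$ such that
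$$T(\cdot\mid x,\nu(x,a),w)\ \approx_\theta\ \sum_{z\in Z}p_z(x,a,b)\,\mu_z. \tag{3.1}$$
The abstraction and the relation are *exact* if every $\mathcal M_z$ is a singleton, $\mathsf A=U$, $\mathsf B=W$, $\nu(x,u)=u$, and (3.1) holds with $b=w$. Exactness does not require $\theta=0$.

The weights may depend on the concrete state. The abstraction is finite in the sense that dynamic programming acts on tables indexed by $Z\times Q$.

**Proposition 3.3.** *Every $(\epsilon,\delta)$-relation induces a $0$-mixture relation as follows. Take $Z=\hat X\cup\{\bot\}$, $\mathsf A=\hat X\times\hat U$, $\mathsf B=\hat W$ and the same interface. Let $\mathcal M_{\hat x}$ consist of all probability measures concentrated on $\mathscr R_{\hat x}$, and $\mathcal M_\bot$ of all probability measures. For $a=(\hat x,\hat u)$ and $b=\hat w$, put*
$$p_{\hat x'}=(1-\delta)\hat T(\hat x'\mid\hat x,\hat u,\hat w),\qquad p_\bot=\delta$$
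*if $(x,\hat x)\in\mathscr R$, and $p_\bot=1$ otherwise.*

The proof is in Appendix A.

## 4. Abstraction Synthesis for gDTSGs with Analytic Densities

In this section $X=X_{rs}\cup\{\phi\}$. The region of interest $X_{rs}\subset\mathbb R^s$ is, after scaling, a union of $J$ unit cubes of the integer grid. The absorbing state $\phi$ represents its exterior. For a game on $\mathbb R^s$, collapsing the exterior to $\phi$ changes nothing when leaving $X_{rs}$ settles the property. Otherwise, our optimality statements refer to the collapsed game.

**Assumption 4.1.** For $x\in X_{rs}$, the restriction of $T(\cdot\mid x,u,w)$ to $X_{rs}$ has a density $t(x'\mid x,u,w)$ that is smooth in $x'$ inside each cube. There are $\Lambda\ge1$ and $\gamma\in\{0,\frac12\}$ such that, inside each cube,
$$|\partial_{x'}^\alpha t(x'\mid x,u,w)|\le\alpha!\,\big(\Lambda|\alpha|^{-\gamma}\big)^{|\alpha|}\,t(x'\mid x,u,w)\qquad\text{for all }\alpha\ne0. \tag{4.1}$$
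The density and its $x'$-derivatives are Borel in $x$ and continuous in $(u,w)$.

We do not assume continuity in $x$, stabilizability, or a lower bound on the probability of reaching $\phi$.

**Proposition 4.2.** *Let $t(\cdot\mid x,u,w)$ be the Gaussian density with mean $f(x,u,w)$ and covariance $\Sigma(x,u,w)\succ0$, both Borel in $x$ and continuous in $(u,w)$. Suppose that $\Gamma\ge1$ bounds $\|f-x'\|_\infty$ and $\sum_{i,j}|(\Sigma^{-1})_{ij}|$ for all $x,x'\in X_{rs}$, $u$ and $w$. Then Assumption 4.1 holds with $\gamma=\frac12$ and $\Lambda=5\Gamma^2$.*

In particular, this covers the nonlinear class [1, (4.1)] whenever its noise covariance is nonsingular.

### 4.1. Construction of Finite Abstractions

Fix a degree $r\ge1$. Divide each cube into cells $C=c+\eta[-1,1]^s$, where $\eta=1/(2\lceil2s\Lambda\rceil)$. On a given cell, put
$$y=\frac{x'-c}{\eta},\qquad a_\alpha=\frac{\eta^{|\alpha|}}{\alpha!}\,\partial^\alpha t(c\mid x,u,w),\qquad\beta_\alpha=(4s)^{-|\alpha|}.$$
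The Taylor polynomial of the density can be rearranged as
$$\sum_{|\alpha|\le r}a_\alpha y^\alpha=\Big(1-\sum_{1\le|\alpha|\le r}\beta_\alpha\Big)a_0+\sum_{1\le|\alpha|\le r}\ \sum_{\pm}\frac{\beta_\alpha a_0\pm a_\alpha}{2}\,(1\pm y^\alpha). \tag{4.2}$$
We call the functions $1$ and $1\pm y^\alpha$ *shapes*. They are nonnegative on the cell and do not depend on $(x,u,w)$.

The abstract states are $\phi$ and the pairs $z$ formed by a cell and a shape. For such a pair, $\mu_z$ is the probability measure on the cell with density proportional to the shape, and $\pi_z(x,u,w)$ is the integral over the cell of the corresponding term of (4.2). We let $\mu_\phi$ be the point mass at $\phi$, and $\pi_\phi=T(\{\phi\}\mid x,u,w)$. The weights are $p_z=\pi_z/\sum_{z'}\pi_{z'}$ for $x\in X_{rs}$, and $p_\phi=1$ for $x=\phi$.

### 4.2. Establishing the Mixture Relation

**Theorem 4.3.** *Under Assumption 4.1, this abstraction is in an exact $\theta$-mixture relation with $\mathfrak D$, where*
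$$\theta=2\,(4r^\gamma)^{-r},\qquad N\le2J\lceil2s\Lambda\rceil^s\binom{r+s}{s}.$$

Proposition 4.2 and Theorem 4.3 are proved in Appendix A. The important consequence is that $N\theta\to0$ as $r\to\infty$. A piecewise constant approximation generally has $\theta$ of order $N^{-1/s}$, for which this fails.

## 5. Controller Synthesis Problem

Let $\mathfrak D$ be any gDTSG with a $\theta$-mixture relation, and put
$$\Theta:=\theta\,\min\{H,\ 4N|Q|\}.$$
Assumption 4.1 is not needed until Section 5.3.

**Definition 5.1 (Refined Controller).** Given Borel maps $\kappa_n:X\times Q\to\mathsf A$ for $1\le n\le H$, the controller $\mathbf C_\kappa$ applies
$$u(k)=\nu\big(x(k),\kappa_{H-k}(x(k),q(k))\big).$$

### 5.1. Robust Satisfaction Problem

Starting from $\bar v_0(z,q)=\mathbf 1_F(q)$, define
$$\bar G_n(x,q)=\max_{a\in\mathsf A}\min_{b\in\mathsf B}\sum_zp_z(x,a,b)\,\bar v_n(z,q),\qquad\bar v_{n+1}(z,q)=\inf_{\mu\in\mathcal M_z}\int\bar G_n^q\,d\mu. \tag{5.1}$$
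By the measurable maximum theorem [18, Theorem 18.19], $\bar G_n$ is Borel, and both optimizations have Borel selectors. Let $\bar\kappa_n(x,q)$ be a Borel maximizer. Our first main result is the following.

**Theorem 5.2.** *Consider a gDTSG with a $\theta$-mixture relation, a property $(\mathcal A,H)$, and an initial state $x_0$. Against every strategy of Player II, the controller $\mathbf C_{\bar\kappa}$ ensures*
$$\mathbb P\{q(H)\in F\}\ \ge\ \mathbf s:=e^{-\Theta}\,\bar G_H(x_0,\bar q_0).$$
*If the relation is exact, then also $\mathbf s\ge e^{-2\Theta}\,\mathbf s^*$.*

The proof is in Appendix B.1. The idea is to pass the values through a convex function with one small kink at each table entry. A kink compensates for the distortion whenever its entry is visited, however often that happens. The entries move monotonically with the remaining time, and this motion turns out to cost nothing.

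To compare with [1], let $Q_\epsilon(\hat x',q)=\{\tau(q,\ell(x)):\|h(x)-\hat h(\hat x')\|\le\epsilon\}$. The best guarantee provided by [1, Theorem 5.4] is $\bar V_H(\hat x_0,\bar q_0)$. Here $\bar V_0=\mathbf 1_F$, $\bar V_n(\cdot,q)=1$ for $q\in F$, and otherwise
$$\bar V_{n+1}(\hat x,q)=\max_{\hat u}\min_{\hat w}\ (1-\delta)\sum_{\hat x'}\hat T(\hat x'\mid\hat x,\hat u,\hat w)\min_{q'\in Q_\epsilon(\hat x',q)}\bar V_n(\hat x',q'). \tag{5.2}$$

**Corollary 5.3.** *Consider an $(\epsilon,\delta)$-relation and the abstraction of Proposition 3.3.*

*(i) The guarantee of Theorem 5.2 satisfies $\mathbf s\ge\bar V_H(\hat x_0,\bar q_0)$ for every $\hat x_0$ related to $x_0$.*

*(ii) These lower bounds are also ensured by a rule that uses only the table (5.2). At time $k$, choose $\hat x$ related to $x(k)$ with the largest $\bar V_{H-k}(\hat x,q(k))$, and apply $\nu(x(k),\hat x,\hat u)$ with $\hat u$ optimal in (5.2). If there is no related state, or if $q(k)\in F$, apply a fixed input.*

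### 5.2. Worst-case Violation Problem

Starting from $\underline v_0(z,q)=\mathbf 1_F(q)$, define
$$\underline G_n(x,q)=\min_{a\in\mathsf A}\max_{b\in\mathsf B}\sum_zp_z(x,a,b)\,\underline v_n(z,q),\qquad\underline v_{n+1}(z,q)=\sup_{\mu\in\mathcal M_z}\int\underline G_n^q\,d\mu, \tag{5.3}$$
and let $\underline\kappa_n$ be a Borel minimizer.

**Theorem 5.4.** *In the setting of Theorem 5.2, the controller $\mathbf C_{\underline\kappa}$ ensures, against every strategy of Player II,*
$$\mathbb P\{q(H)\in F\}\ \le\ \mathbf v:=e^{\Theta}\,\underline G_H(x_0,\bar q_0).$$
*If the relation is exact, then also $\mathbf v\le e^{2\Theta}\,\mathbf v^*$.*

The error is relative, so the theorem remains informative however small $\mathbf v^*$ is.

The best guarantee of [1, Theorem 5.10] is $\underline V_H(\hat x_0,\bar q_0)$. Its recursion is obtained from (5.2) by exchanging all maxima and minima and adding $\delta$.

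**Corollary 5.5.** *In the setting of Corollary 5.3, the guarantee of Theorem 5.4 satisfies $\mathbf v\le\underline V_H(\hat x_0,\bar q_0)$ for every $\hat x_0$ related to $x_0$. These upper bounds are also ensured by the rule that selects the related state with the smallest $\underline V_{H-k}$ and refines its optimal input.*

**Remark 5.6.** The order $N|Q|$ in $\Theta$ is necessary. Consider a cycle of $N-1$ states in which each step advances with probability $e^{-\theta}/2$ and otherwise falls into a sink. The same chain with probability $1/2$ is an exact $\theta$-mixture abstraction. A DFA with $|Q|$ states can accept after $|Q|-2$ laps. For all large $H$, the true and abstract acceptance probabilities then have ratio $e^{-\theta(N-1)(|Q|-2)}$.

### 5.3. Size of the Abstraction and Cost of the Synthesis

Choose $r$ in Theorem 4.3 as the least degree with $8N\bar Q\theta\le\zeta$, where $\bar Q$ bounds $|Q|$. Then $2\Theta\le\zeta$ for every horizon, and Theorems 5.2 and 5.4 give the following.

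**Corollary 5.7.** *Let Assumption 4.1 hold, let $0<\zeta<1/20$ and $\bar Q\ge2$, and put $\lambda=\log(\bar Q/\zeta)$. There is an exact abstraction with*
$$N=O(\lambda^s)\quad\text{if }\gamma=0,\qquad N=O\big((\lambda/\log\lambda)^s\big)\quad\text{if }\gamma=\tfrac12,$$
*whose guarantees satisfy*
$$e^{-\zeta}\,\mathbf s^*\le\mathbf s\le\mathbf s^*,\qquad\mathbf v^*\le\mathbf v\le e^{\zeta}\,\mathbf v^*$$
*for every horizon, initial state, Borel labelling, and DFA with at most $\bar Q$ states. The implied constants depend only on $s$, $J$ and $\Lambda$.*

For Gaussian noise, the dependence on $\zeta$ is optimal in the following sense.

**Proposition 5.8.** *Consider $x(k+1)=x(k)+\varsigma(k)$ with standard Gaussian noise, no inputs, and $X_{rs}=[-1,1]^s$. Let $0<\zeta<1/20$ and $H=1$. Suppose that an exact abstraction satisfies $|\bar G_1(x_0,\bar q_0)-\mathbf s^*|\le\zeta$ for every $x_0\in X_{rs}$ and every property of reaching a Borel set. Then*
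$$N\ge c_s\left(\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\right)^s,$$
*where $c_s>0$ depends only on $s$.*

Finally, we account for the optimizations and integrals in (5.1) and (5.3). A *formula* is a Boolean combination of polynomial sign conditions, with integer coefficients in dense encoding.

**Proposition 5.9.** *Fix the dimensions of $X_{rs}$, $U$ and $W$. Consider a game as in Proposition 4.2, with a constant rational $\Sigma$, a continuous $f$, a rational $x_0$, and a given integer bound $\Gamma$. Let $U$, $W$, the graph of $f$ and the label sets be given by formulas. For either problem, one can compute formulas for a deterministic feedback $u(k)=\rho_k(x(k),q(k))$, together with a valid rational guarantee within additive error $\zeta\in(0,1)$ of the optimum. The number of bit operations is polynomial in the length of the input, $\Gamma$, $H$ and $\log(1/\zeta)$.*

The remaining proofs for this section are in Appendix B.

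## 6. Case Studies

### 6.1. Running Example (continued): Comparison with the Operator in [1]

The running example satisfies Proposition 4.2 with $X_{rs}=[-1,1]$ and $\Gamma=3$. By Corollary 5.7, $O(\log(1/\zeta)/\log\log(1/\zeta))$ abstract states give accuracy $\zeta$ at all horizons. The operator (5.2) needs $\Omega(1/\zeta)$ states, however its abstraction is chosen.

**Proposition 6.1.** *In the running example with $H=2$, every $(\epsilon,\delta)$-relation with $|\hat X|=N$ and $(x_0,\hat x_0)\in\mathscr R$ satisfies*
$$\bar V_2(\hat x_0,\bar q_0)\le\mathbf s^*-\frac1{320(N+1)}.$$

The proof, in Appendix C, uses only one feature of (5.2): the certified value is at most the worst-case expectation of a minorant of the one-step value that takes at most $N+1$ values on $[\frac12,1]$. It also works with $U=W=\{0\}$. The same obstruction therefore applies to lower bounds from robust dynamic programming with one value per cell, as in [6–8].

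### 6.2. An Abstraction for the Quadrotor

The quadrotor of [1, Section 6.2] has Gaussian noise of covariance $\sigma^2I_2$, with $\sigma=0.02$. Its mean is
$$m=\big(x_1+0.05x_2+0.01225u+0.00125w,\ \ x_2+0.49u+0.05w\big),$$
where $|u|\le0.25$ and $|w|\le0.6$. We take the region $X_{rs}=[-0.7,0.7]\times[-0.5,0.5]$ used there for the safety property $\psi_1$. We count every exit from this region as a violation, which is a stricter property than $\psi_1$.

For this system, Gaussian shapes give much better constants than those of Section 4. Let $\mathsf n_\omega$ be the centred Gaussian density with covariance $\omega I_2$. Put $\eta=0.01$, and let $z$ range over the points of $\eta\mathbb Z^2$ with $|z_1|\le0.78$ and $|z_2|\le0.65$. In place of (4.2), we use
$$\sum_z\eta^2\,\mathsf n_{\sigma^2/2}(z-m)\,\mathsf n_{\sigma^2/2}(x'-z)=\mathsf n_{\sigma^2}(x'-m)\sum_z\eta^2\,\mathsf n_{\eta^2}\Big(z-\frac{x'+m}2\Big), \tag{6.1}$$
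which holds because $\sigma^2/4=\eta^2$. The shapes are the functions $\mathsf n_{\sigma^2/2}(\cdot-z)$ restricted to $X_{rs}$. We define $\mu_z$, $\pi_z$, $\pi_\phi$ and $p_z$ as in Section 4.1, so $N=157\cdot131+1=20568$.

The last sum in (6.1) is a product of two one-dimensional sums. Over the whole lattice, Poisson summation shows that each differs from $1$ by at most
$$2\sum_{k\ge1}e^{-2\pi^2k^2}<5.36\times10^{-9}.$$
The midpoint $(x'+m)/2$ lies in $[-0.715,0.715]\times[-0.58,0.58]$. The omitted lattice points are therefore more than $7\eta$ away, and they contribute less than $2\times10^{-11}$ to each sum. After normalization, we get an exact relation with $\theta=2.2\times10^{-8}$.

With $|Q|=2$, Theorem 5.4 gives
$$\mathbf v\le1.00006\,\mathbf v^*\ \text{ for }H=1200,\qquad\mathbf v\le1.008\,\mathbf v^*\ \text{ for every }H.$$

For comparison, [1] uses $3501$ states and an output margin $\epsilon=0.2911$, with no bound on suboptimality. According to [1, Table 3], the grid-based method needs a mesh corresponding to more than $4\times10^{12}$ cells for a meaningful additive bound at $H=1200$. Our figures are a priori bounds for the recursion (5.3); we have not evaluated that recursion numerically.

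## 7. Conclusions

We proved refinement theorems for mixture relations whose loss is relative and bounded independently of the horizon. They contain the guarantees of [1] and achieve them without observing the adversary. For analytic densities on a bounded region, they give near-optimal guarantees from polylogarithmically many abstract states.

Our construction still grows exponentially with the dimension, and Proposition 5.9 is a complexity bound, not a practical implementation. Degenerate noise, as in the running example of [1], is covered by Corollaries 5.3 and 5.5 but not by the rates of Section 4.

## Appendix A. Proof of Statements: Sections 3 and 4

**Proof of Proposition 3.3.** If $(x,\hat x)\notin\mathscr R$, take $\mu_\bot$ to be the kernel itself. Otherwise, take $\hat w$ and $\mathscr L_{\hat x'}$ from Definition 3.1. For each term of positive weight, let $\mu_{\hat x'}$ be $\mathscr L_{\hat x'}$ conditioned on $\mathscr R_{\hat x'}$. Then $\mathscr L_{\hat x'}\ge(1-\delta)\mu_{\hat x'}$. Hence $T-\sum_{\hat x'}p_{\hat x'}\mu_{\hat x'}$ is a nonnegative measure of mass $\delta$, and it equals $\delta\mu_\bot$ for some probability measure $\mu_\bot$. ∎

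**Proof of Proposition 4.2.** For $y\in\mathbb C^s$,
$$t(x'+y)=t(x')\exp\big(y^T\Sigma^{-1}(f-x')-\tfrac12y^T\Sigma^{-1}y\big).$$
Let $k=|\alpha|\ge1$. On the polydisc of radius $\sqrt k/\Gamma^2$, the modulus of this function is at most $t(x')e^{\sqrt k+k/2}\le5^kt(x')$. Cauchy's estimate gives (4.1). ∎

**Proof of Theorem 4.3.** Fix $x\in X_{rs}$, $u$, $w$ and a cell. There are at most $s^k$ multi-indices of order $k$, and $\Lambda\eta\le1/(4s)$. By (4.1), the Taylor remainder of order $k$ at an interior point $x'$ is at most $4^{-k}$ times the maximum of $t$ on the segment from $c$ to $x'$. Thus $t=\sum_\alpha a_\alpha y^\alpha$ inside the cell. Moreover,
$$|a_\alpha|\le\beta_\alpha|\alpha|^{-\gamma|\alpha|}a_0\quad(\alpha\ne0),\qquad\sum_{\alpha\ne0}\beta_\alpha\le\sum_{k\ge1}4^{-k}=\tfrac13.$$
It follows that all coefficients in (4.2) are nonnegative, and that $t\ge\frac23a_0$ inside the cell.

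Put $\Delta=(4r^\gamma)^{-r}\le\frac14$. Then
$$\Big|t-\sum_{|\alpha|\le r}a_\alpha y^\alpha\Big|\le a_0\,r^{-\gamma r}\sum_{k>r}4^{-k}=\frac{\Delta a_0}3\le\frac\Delta2\,t.$$
Cell boundaries have measure zero, so
$$(1-\Delta/2)\,T\le\sum_z\pi_z\mu_z\le(1+\Delta/2)\,T. \tag{A.1}$$
In particular, $\sum_z\pi_z\in[1-\Delta/2,1+\Delta/2]$. Dividing by this sum gives (3.1), since $\frac{1+\Delta/2}{1-\Delta/2}\le e^{2\Delta}$.

For $z\ne\phi$, the function $\pi_z$ is Borel in $x$ and continuous in $(u,w)$ by assumption. So is $\pi_\phi=1-\int t$. Indeed, $\frac23a_0(2\eta)^s\le1$ on each cell, so the integrated Taylor series converges uniformly in $(x,u,w)$. Finally, each cell carries $2\binom{r+s}s-1$ shapes, which gives the bound on $N$. ∎

## Appendix B. Proof of Statements: Section 5

### B.1. Required Lemma and the Proof of Theorems 5.2 and 5.4

**Lemma B.1.** *For $0\le n\le H$, let $v_n:Z\times Q\to[0,1]$ and let $G_n:X\times Q\to[0,1]$ be Borel. Assume that $v_0(z,q)=\mathbf 1_F(q)$, that $v_n$ is nondecreasing in $n$, and that*
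$$\min_zv_n(z,q)\le G_n(x,q)\le\max_zv_n(z,q).$$
*Fix strategies of both players, and suppose the following.*

*(a) For all $n<H$, $z$, $q$ and $\mu\in\mathcal M_z$, one has $\int G_n^q\,d\mu\ge v_{n+1}(z,q)$.*

*(b) Almost surely, for each $k<H$, there are a probability vector $p$ and $\mu_z\in\mathcal M_z$ with $T(\cdot\mid x(k),u(k),w(k))\approx_\theta\sum_zp_z\mu_z$ and*
$$\sum_zp_z\,v_{H-k}(z,q(k))\ge G_{H-k}(x(k),q(k)).$$

*Then $\mathbb P\{q(H)\in F\}\ge e^{-\Theta}G_H(x_0,\bar q_0)$. If (a) and (b) hold with $\le$ in place of $\ge$, then $\mathbb P\{q(H)\in F\}\le e^{\Theta}G_H(x_0,\bar q_0)$.*

**Proof.** Note that $G_0=\mathbf 1_F$. At time $k=H-n-1$, in state $(x,q)$, conditions (a) and (b) give
$$\int G_n^q\,dT\ge e^{-\theta}\sum_zp_zv_{n+1}(z,q)\ge e^{-\theta}G_{n+1}(x,q).$$
Iterating gives the bound with exponent $\theta H$. We now prove the bound with exponent $4\theta N|Q|$.

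*Step 1: a kink absorbs a distortion.* Let $\psi_\omega(t)=e^\omega t^+-t^-$. This function is increasing, it is convex for $\omega\ge0$, and $\psi_0(t)=t$. If $\mu'\approx_\theta\mu$ are finite measures and $g$ is bounded and measurable, then
$$\int\psi_\omega(g)\,d\mu'\ \ge\ e^{\omega-\theta}\int g^+d\mu-e^\theta\int g^-d\mu\ =\ e^\theta\int\psi_{\omega-2\theta}(g)\,d\mu. \tag{B.1}$$

*Step 2: the potential.* For $t,y\in[0,1]$, define
$$c_n(t)=\big|\{(z,q):v_n(z,q)<t\}\big|,\qquad\Phi_n(y)=\int_0^ye^{4\theta c_n(t)}\,dt.$$
Since $v_n\le v_{n+1}$, we have $c_n\ge c_{n+1}$, and hence $\Phi_n\ge\Phi_{n+1}$.

Fix $n<H$ and $(z,q)$. Put $y=v_{n+1}(z,q)$ and $\sigma=e^{4\theta c_{n+1}(y)}$. We have $c_{n+1}(t)\le c_{n+1}(y)$ for $t\le y$, and $c_{n+1}(t)\ge c_{n+1}(y)+1$ for $t>y$. Therefore
$$\Phi_n(t)\ge\Phi_{n+1}(t)\ge\Phi_{n+1}(y)+\sigma\,\psi_{4\theta}(t-y)\qquad\text{for all }t\in[0,1]. \tag{B.2}$$

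For $0\le j\le H$, define
$$K_j(x',q')=\inf\ \sum_{z'}p'_{z'}\,\Phi_j\big(v_j(z',q')\big).$$
The infimum is over pairs of probability vectors $p'\approx_\theta p$ with $\sum_{z'}p_{z'}v_j(z',q')\ge G_j(x',q')$. Such pairs exist by the assumed bounds on $G_j$. For fixed $q'$, the value $K_j(x',q')$ is a nondecreasing function of $G_j(x',q')$, so $K_j$ is Borel.

*Step 3: one mixture component.* Take any $(x',q')$ and any pair $(p,p')$ admissible for $K_n(x',q')$. Applying (B.2), then (B.1), and then convexity and monotonicity of $\psi_{2\theta}$, we get
$$\begin{aligned}\sum_{z'}p'_{z'}\Phi_n(v_n(z',q'))-\Phi_{n+1}(y)&\ge\sigma\sum_{z'}p'_{z'}\,\psi_{4\theta}\big(v_n(z',q')-y\big)\\&\ge\sigma e^\theta\sum_{z'}p_{z'}\,\psi_{2\theta}\big(v_n(z',q')-y\big)\\&\ge\sigma e^\theta\,\psi_{2\theta}\big(G_n(x',q')-y\big).\end{aligned}$$
Taking the infimum and setting $q'=\tau(q,\ell(x'))$ yields
$$K_n^q-\Phi_{n+1}(y)\ge\sigma e^\theta\,\psi_{2\theta}(G_n^q-y)\quad\text{on }X.$$
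Let $\mu\in\mathcal M_z$, and let $\mu'\approx_\theta\mu$ be a finite measure. By (B.1) and (a), the $\mu'$-integral of the right-hand side is at least $\sigma e^{2\theta}\int(G_n^q-y)\,d\mu\ge0$. Hence
$$\int K_n^q\,d\mu'\ge\mu'(X)\,\Phi_{n+1}\big(v_{n+1}(z,q)\big). \tag{B.3}$$

*Step 4: one transition.* Consider time $k=H-n-1$ and the current state $(x,q)$. Take $p$ and $\mu_z$ from (b). Let $D$ be a density of $T$ with respect to $\sum_zp_z\mu_z$, chosen with values in $[e^{-\theta},e^\theta]$ everywhere. Put $\mu'_z=D\mu_z$ and $p'_z=p_z\mu'_z(X)$.

Then $T=\sum_zp_z\mu'_z$ and $\mu'_z\approx_\theta\mu_z$. Also, $p'$ is a probability vector with $p'\approx_\theta p$. By (b), the pair $(p,p')$ is admissible for $K_{n+1}(x,q)$. So (B.3) gives
$$\int K_n^q\,dT\ge\sum_zp'_z\,\Phi_{n+1}\big(v_{n+1}(z,q)\big)\ge K_{n+1}(x,q).$$
The two outer expressions do not involve $p$ or $\mu_z$, so no measurable choice of these is needed. Thus $K_{H-k}(x(k),q(k))$ is a submartingale.

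Since $\Phi_H(t)\ge t$, we have $K_H\ge e^{-\theta}G_H$. Also, $K_0(x,q)=e^{4\theta N|Q\setminus F|}\,\mathbf 1_F(q)$. Therefore
$$\mathbb P\{q(H)\in F\}\ge e^{-\theta(4N|Q\setminus F|+1)}\,G_H(x_0,\bar q_0)\ge e^{-4\theta N|Q|}\,G_H(x_0,\bar q_0).$$

*Step 5: the reversed statement.* Keep the relation $\approx_\theta$ and the counts $c_n$. Replace $\theta$ by $-\theta$ in all exponents and in the subscripts of $\psi$. Define $K_j$ as a supremum over pairs with $\sum_{z'}p_{z'}v_j(z',q')\le G_j(x',q')$.

For $\omega\le0$, the function $\psi_\omega$ is concave and increasing. Inequality (B.1) becomes
$$\int\psi_\omega(g)\,d\mu'\le e^{-\theta}\int\psi_{\omega+2\theta}(g)\,d\mu,$$
and (B.2) becomes
$$\Phi_n(t)\le\Phi_{n+1}(t)\le\Phi_{n+1}(y)+\sigma\,\psi_{-4\theta}(t-y).$$
The opening estimate and Steps 3 and 4 then hold with reversed inequalities, so $K_{H-k}(x(k),q(k))$ is a supermartingale. We conclude from $K_H\le e^\theta G_H$ and $K_0=e^{-4\theta N|Q\setminus F|}\mathbf 1_F$. ∎

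**Proof of Theorems 5.2 and 5.4.** In both (5.1) and (5.3), $G_n(x,q)$ is a convex combination of the numbers $v_n(z,q)$. In particular, $G_0=\mathbf 1_F$. Since $F$ is absorbing, $v_1\ge v_0$. The map $v_n\mapsto v_{n+1}$ is monotone, so $v_{n+1}\ge v_n$ for all $n$. The standing assumptions of Lemma B.1 therefore hold.

For (5.1), condition (a) holds by the definition of $\bar v_{n+1}$. Under $\mathbf C_{\bar\kappa}$, condition (b) follows from (3.1) and the choice of $\bar\kappa$, whatever Player II does. This proves the guarantee in Theorem 5.2.

Now suppose that the relation is exact. Then (a) holds with equality. Let Player II choose a Borel minimizer over $w$ of
$$\sum_zp_z(x(k),u(k),w)\,\bar v_{H-k}(z,q(k)).$$
Whatever Player I does, the minimum is at most $\bar G_{H-k}(x(k),q(k))$. The reversed form of Lemma B.1 gives $\mathbf s^*\le e^\Theta\bar G_H(x_0,\bar q_0)=e^{2\Theta}\mathbf s$.

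For (5.3) and $\mathbf C_{\underline\kappa}$, the reversed conditions (a) and (b) hold, which proves the guarantee in Theorem 5.4. If the relation is exact, let Player II choose a Borel maximizer of the corresponding sum. The direct form of Lemma B.1 then gives $\mathbf v^*\ge e^{-\Theta}\underline G_H(x_0,\bar q_0)=e^{-2\Theta}\mathbf v$. ∎

### B.2. Proof of Corollaries 5.3 and 5.5

Here $\Theta=0$. We show by induction that $\bar G_n(x,q)\ge\bar V_n(\hat x,q)$ for all $(x,\hat x)\in\mathscr R$. This is clear for $n=0$ and for $q\in F$. If $x'\in\mathscr R_{\hat x'}$, then $\tau(q,\ell(x'))\in Q_\epsilon(\hat x',q)$. The induction hypothesis thus gives
$$\bar v_{n+1}(\hat x',q)\ge\min_{q'\in Q_\epsilon(\hat x',q)}\bar V_n(\hat x',q').$$
Also, $\bar v_{n+1}(\bot,q)\ge0$. Restricting the maximum in (5.1) to inputs $(\hat x,\hat u)$ and comparing with (5.2) proves (i).

For (ii), put $g_n(x,q)=1$ for $q\in F$. For $q\notin F$, let $g_n(x,q)$ be the largest $\bar V_n(\hat x,q)$ over the states $\hat x$ related to $x$, or $0$ if there are none. Then $g_0=\mathbf 1_F$, and on $\mathscr R_{\hat x'}$ we have
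$$g_n^q\ge\min_{q'\in Q_\epsilon(\hat x',q)}\bar V_n(\hat x',q').$$
By Proposition 3.3 and (5.2), the input $u$ selected by the rule satisfies
$$\int g_n^q\,dT(\cdot\mid x,u,w)\ge g_{n+1}(x,q)\qquad\text{for all }w. \tag{B.4}$$
So $g_{H-k}(x(k),q(k))$ is a submartingale, which proves (ii).

For Corollary 5.5, exchange maxima and minima and reverse the inequalities. The bound $\underline v_{n+1}(\bot,q)\le1$ accounts for the term $\delta$. Define $g_n=1$ where no related state exists. Then $g_0\ge\mathbf 1_F$, and $g_{H-k}(x(k),q(k))$ is a supermartingale. ∎

### B.3. Proof of Proposition 5.8

For Borel sets $S$ with $x\notin S$, the hypothesis reads
$$\Big|T(S\mid x)-\sum_zp_z(x)\mu_z(S)\Big|\le\zeta.$$
By taking complements, this holds for all Borel sets.

Let $r=\lfloor N^{1/s}\rfloor+1$, and let $D_k=k/r+[0,1/r)^s$ for $k\in\{0,\dots,r-1\}^s$. Since $r^s>N$, there are real numbers $c_k$ with $\max_k|c_k|=1$ such that
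$$g(y)=e^{\|y\|^2/2}\sum_kc_k\mathbf 1_{D_k}(y),\qquad g(\phi)=0,$$
has integral zero against every $\mu_z$. Hence $|\int g\,dT(\cdot\mid x)|\le2e^{s/2}\zeta$.

With $P(\xi)=\sum_kc_k\xi^k$, direct calculation gives
$$\int g\,dT(\cdot\mid x)=(2\pi)^{-s/2}e^{-\|x\|^2/2}\Big(\int_{D_0}e^{x\cdot y}dy\Big)P\big(e^{x_1/r},\dots,e^{x_s/r}\big).$$
Letting $x$ range over $[0,1]^s$, we obtain $|P|\le2\zeta(e\sqrt{2\pi}\,r)^s$ on $[1,1+1/r]^s$.

Interpolate $P$ in each variable at the nodes $1+i/r^2$, $0\le i<r$. The absolute coefficients of each univariate Lagrange polynomial sum to at most $(3r^2)^{r-1}$. Thus
$$1=\max_k|c_k|\le\big(r(3r^2)^{r-1}\big)^s\cdot2\zeta\,(e\sqrt{2\pi}\,r)^s.$$
It follows that $\log(1/\zeta)\le C_s\,r\log r$ for a constant $C_s$. Since $N\ge(r/2)^s$, the claim follows. ∎

### B.4. Required Lemma and the Proof of Proposition 5.9

We need to integrate semialgebraic functions in time polynomial in both their description and the precision. High-precision volume computation is treated in [20]. We include a direct proof of the form we use. Its subdivision by signs of derivatives follows the Yomdin–Gromov method [21].

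We use the following facts from [19]. When the number of variables is fixed, quantifier elimination, listing realizable sign conditions, and approximating a real algebraic number all take polynomial time. By Thom's lemma, a sign condition on a family of univariate polynomials closed under differentiation defines an open interval, a point, or the empty set.

**Lemma B.2.** *Fix $d$. Given a formula for the graph of $g:[0,1]^d\to[-1,1]$ and an integer $b\ge1$, one can compute $\int g$ within $2^{-b}$ in time polynomial in $b$ and the length of the formula.*

**Proof.** *Step 1: a quadrature rule.* Put $r=b+3$. Let $\psi:(0,1)\to[-1,1]$ be smooth, with $\psi^{(r)}$ monotone. Fix $t$ and put $\varrho=\min\{t,1-t\}$. On one side of $t$, we have $|\psi^{(r)}|\ge|\psi^{(r)}(t)|$. An $r$-th finite difference on that side, with step $\Delta t<\varrho/r$, has modulus at most $2^r$. It also equals $(\Delta t)^r$ times a value of $\psi^{(r)}$ there. Hence
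$$|\psi^{(r)}(t)|\le(2r/\varrho)^r\le r!\,(2e/\varrho)^r.$$

Divide each interval $[2^{-k-1},2^{-k}]$ with $1\le k<r$, and its mirror image about $\frac12$, into $12$ equal pieces. On each piece, interpolation at $r$ equally spaced nodes has error at most $(2e/12)^r\le2^{-r}$. Integrate the interpolants and ignore the two end intervals. This gives rational nodes $\xi_j\in(0,1)$ and rational weights $\omega_j$, computable in polynomial time and independent of $\psi$, with
$$\Big|\int_0^1\psi-\sum_j\omega_j\psi(\xi_j)\Big|\le3\cdot2^{-r}<2^{-b-1}. \tag{B.5}$$

*Step 2: subdivision.* We use induction on $d$. The case $d=0$ is the approximation of an algebraic number. For $d\ge1$, write the argument of $g$ as $(x,t)$ with $t\in[0,1]$.

Let $P(x,t,y)$ be the product of the nonzero polynomials in the formula. It vanishes on the graph of $g$, because a graph has empty interior. For $0\le i\le\deg P$, put $P_i=\partial_y^iP$ and $\mathcal D_i=P_{i+1}\partial_t-(\partial_tP_i)\partial_y$, and define
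$$R_{i,1}=-\partial_tP_i,\qquad R_{i,k+1}=P_{i+1}\,\mathcal D_iR_{i,k}-(2k-1)R_{i,k}\,\mathcal D_iP_{i+1}.$$
These polynomials have polynomial size for $k\le r+1$. Consider a $t$-interval on which $g(x,\cdot)$ is continuous, with $P_i=0\ne P_{i+1}$ along its graph. By the implicit function theorem, $g(x,\cdot)$ is smooth there, and $\partial_t^kg=R_{i,k}/P_{i+1}^{2k-1}$.

Call $t\in(0,1)$ *regular for $x$* if, near $t$, the function $g(x,\cdot)$ is continuous and all $P_i$ and $R_{i,r+1}$ have constant sign along its graph. Since $g(x,\cdot)$ is semialgebraic, all but finitely many $t$ are regular. Regularity is a first-order condition with a bounded number of variables. Eliminate its quantifiers, and close the resulting family of polynomials under $\partial_t$.

The regular pairs $(x,t)$ then split into polynomially many sign conditions $\sigma$. By Thom's lemma, the fibre of $\sigma$ over $x$ is an open interval, a point, or empty. Let $l_\sigma(x)$ be its left endpoint and $d_\sigma(x)$ its length, both taken to be $0$ if it is empty.

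For almost every $x$, the polynomial $P(x,\cdot,\cdot)$ is nonzero. On an open fibre over such an $x$, the $P_i$ cannot all vanish along the graph. Hence $P_i=0\ne P_{i+1}$ there for some $i$. So $\partial_t^{r+1}g$ has constant sign on the fibre, and (B.5) applies after rescaling.

*Step 3: recursion.* Define
$$g_{\sigma,j}(x)=d_\sigma(x)\,g\big(x,\ l_\sigma(x)+\xi_jd_\sigma(x)\big)\in[-1,1].$$
Since $\sum_\sigma d_\sigma(x)=1$, we have
$$\Big|\int g-\sum_{\sigma,j}\omega_j\int g_{\sigma,j}\Big|\le2^{-b-1}.$$
Quantifier elimination gives formulas of polynomial length for the $g_{\sigma,j}$. By induction, compute each of their integrals within $2^{-b-1}/\sum_{\sigma,j}|\omega_j|$, which takes polynomially many bits. The recursion has fixed depth $d$, so the total time is polynomial. ∎

**Proof of Proposition 5.9.** We treat Problem 2.1; the other problem is symmetric. Use the abstraction of Section 4.1, with $\Delta$ as in Appendix A. Choose $r$ and then a dyadic $\xi>0$ such that
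$$\Delta+(2N+2)\xi\le\frac{\zeta}{3H}.$$
This is possible with $r$, $N$ and $\log(1/\xi)$ polynomially bounded.

For $z\ne\phi$, the ratio $\pi_z/t(c\mid x,u,w)$ is a rational polynomial in $f=f(x,u,w)$. It has degree at most $r$ and takes values in $[0,2]$. The density $t(c\mid x,u,w)$ is the Gaussian normalizing constant times the exponential of a quadratic polynomial in $f$, whose modulus is at most $\Gamma^3$. Approximate the constant and truncate the exponential series. In polynomial time, this gives rational polynomials $P_z$ with $|P_z(f)-\pi_z|\le\xi$.

Put $P_\phi=1-\sum_{z\ne\phi}P_z$. By (A.1), the signed measure $\sum_zP_z(f)\mu_z-T$ has total variation norm at most $\Delta+2N\xi$. Likewise, $\sum_z|P_z(f)|\le1+\Delta+2N\xi\le2$.

Set $\tilde G_0=\mathbf 1_F$. For $n=1,\dots,H$, perform the following steps.

1. By Lemma B.2, compute $\tilde v_n(z,q)\in[0,1]$, with $O(\log(1/\xi))$ bits, within $\xi$ of $\int\tilde G_{n-1}^q\,d\mu_z$.
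2. For $x\in X_{rs}$, let $E_n(x,q,u,w)$ be the projection of $\sum_zP_z(f)\,\tilde v_n(z,q)$ onto $[0,1]$. For $x=\phi$, let $E_n=\tilde v_n(\phi,q)$.
3. By quantifier elimination, compute formulas for $\tilde G_n=\max_u\min_wE_n$ and for the lexicographically least maximizer $\rho_{H-n}$. These exist by continuity and compactness.

The formulas at stage $n$ depend on earlier stages only through the rounded table $\tilde v_n$. Their lengths therefore obey one polynomial bound for all $n$, and the total time is polynomial. By construction,
$$\Big|E_n(x,q,u,w)-\int\tilde G_{n-1}^q\,dT(\cdot\mid x,u,w)\Big|\le\frac{\zeta}{3H}.$$

Write $\tilde G=\tilde G_H(x_0,\bar q_0)$. Summing this estimate over time shows that $\rho$ ensures acceptance with probability at least $\tilde G-\zeta/3$. If Player II minimizes $E_n$, the same summation shows that $\mathbf s^*\le\tilde G+\zeta/3$. It suffices to return a rational number in $[\tilde G-2\zeta/3,\ \tilde G-\zeta/3]$. ∎

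## Appendix C. Proof of Statements: Section 6

**Proof of Proposition 6.1.** Let $\mathsf n$ be the standard Gaussian density, and put $E(m)=\mathbb P\{|m+\varsigma|>1\}$. The optimal probability of success with one step left is
$$V(x)=\max_u\min_wE(x+u+w)\quad\text{on }[-1,1],$$
and $V=1$ elsewhere. Since $E$ increases on $[0,\infty)$, we have $V=E$ on $I=[\frac12,1]$. On this interval,
$$V'(x)=\mathsf n(1-x)-\mathsf n(1+x)\ge\mathsf n(\tfrac12)-\mathsf n(\tfrac32)>\tfrac15.$$

Let $g=g_1^{\bar q_0}$, with $g_1$ as in Appendix B.2. By (B.4) with $n=0$, we have $g\le V$. By (B.4) with $n=1$, there is an input $u$ such that
$$\bar V_2(\hat x_0,\bar q_0)\le\int g\,dT(\cdot\mid0,u,w)\qquad\text{for all }w.$$

On $I$, the function $g$ takes at most $N+1$ values. Consider one of its level sets $S\subseteq I$, with measure $l$ and infimum $a$. By continuity of $V$, the value of $g$ on $S$ is at most $V(a)$. Hence
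$$\int_S(V-g)\ge\frac15\int_S(x-a)\,dx\ge\frac{l^2}{10}.$$
The measures of the level sets sum to $\frac12$. The Cauchy–Schwarz inequality therefore gives $\int_I(V-g)\ge1/(40(N+1))$.

For all $u$ and $w$, the density of $T(\cdot\mid0,u,w)$ on $I$ is at least $\mathsf n(\frac32)>\frac18$. Consequently,
$$\bar V_2(\hat x_0,\bar q_0)\le\min_w\int V\,dT(\cdot\mid0,u,w)-\frac1{320(N+1)}\le\mathbf s^*-\frac1{320(N+1)}.\qquad∎$$
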